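# The limits of decoupling with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Peña's exponential inequalities for ratios rest on the bound $(E\sqrt{g\Phi(S)})^2\le K\,Eg\Phi(T)$. Here $S$ is an adapted sum, $T$ is its decoupled version, $g\ge0$ is any weight depending on the original sequence and $\Phi$ is an exponential. We find all functions $\Phi$ that admit such a bound uniformly over adapted sums. A nonzero function $\Phi\ge0$ on a real vector space is either comparable to a finite sum of exponentials of additive functions, and then $K$ stays bounded, or else it requires $K\ge n$ for $n$ summands, for every $n$. The value $n$ is attained by $x^2$. For the exponential of a norm and $n\ge2$, the best $K$ is the number of extreme points of the dual ball.

We also determine what is gained, for real sums, by replacing $S$ with $S/C$, $C\ge1$. Let $\Phi(x)=F(|x|)$, where $F$ is positive, nondecreasing and unbounded, and $\log F$ is eventually convex in $\log x$. A bound free of $n$ holds if $C>e^{1/\beta}$ and fails if $C<e^{1/\beta}$, where $\beta=\liminf_{x\to\infty}\log F(x)/(\log x\log\log x)$.

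*Key words and phrases.* Decoupling, tangent sequences, exponential inequalities, best constants.

## 0. Introduction

This paper determines how far the decoupling inequality with constraints of de la Peña (1999) can be extended to other functions of a sum. That inequality was prompted by a question of Talagrand. It compares exponential moments of a dependent sum and of a conditionally independent one in the presence of an arbitrary weight. The weight can carry a random normalization and the indicator of an event, which is how inequalities for independent variables become inequalities for ratios.

Without weights, many functions can be decoupled. Hitczenko (1994) compared $L^p$ norms with a universal constant. Hitczenko and Montgomery-Smith (1996) treated Orlicz functions of polynomial growth. They also adapted an example of Talagrand to show that no fixed constants serve all convex functions. De la Peña et al. (2025) proved that the best constant for second moments is 2.

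With weights, de la Peña (1999) covers $e^{tx}$, $e^{t|x|}$ and $\cosh tx$. For martingales and the function $x^2$, the problem amounts to bounding the mean square of a self-normalized sum. The law of the iterated logarithm is a known obstruction to this; see de la Peña, Klass and Lai (2004) and, for bounds depending on the number of terms, Chen, Qian, Rakhlin and Zhivotovskiy (2026). We know of no earlier characterization of the admissible functions.

We show, with no regularity assumption, that they are exactly the finite sums of exponentials, up to bounded factors. For every other function the constant grows at least linearly with the number of terms. If a dilation of the sum is allowed, the boundary moves to functions growing like $x^{\beta\log\log x}$, and under a convexity assumption we find the critical dilation exactly.

Section 1 states the results. Section 2 contains preliminaries and three examples, and Section 3 derives the characterization from them. Section 4 proves a tail inequality, which Section 5 uses to find the critical dilation. The last two sections do not depend on Section 3.

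## 1. New lower bounds and best constants

Let $d_1,\dots,d_n$ be adapted to $\{\mathscr F_i\}$, with $\mathscr F_0$ trivial, and put $\mathscr G=\mathscr F_n$. On an enlarged space, let $e_1,\dots,e_n$ be conditionally independent given $\mathscr G$, with $\mathscr L(e_i\mid\mathscr G)=\mathscr L(d_i\mid\mathscr F_{i-1})$. This is the decoupled tangent sequence [Kwapień and Woyczyński (1992)]. We write $S=\sum d_i$, $T=\sum e_i$ and $E_{i}=E(\cdot\mid\mathscr F_i)$.

Let $X$ be a real vector space and let $\Phi:X\to[0,\infty)$. Denote by $K_n(\Phi)$ the least $K\le\infty$ such that

$$\Big(E\sqrt{g\,\Phi(S)}\Big)^2\le K\,E\,g\,\Phi(T)\tag{1.1}$$

for all finitely valued adapted sequences of length $n$ in $X$ and all $\mathscr G$-measurable $g\ge0$. The restriction to finitely many values only avoids questions of measurability. Clearly $K_n$ is nondecreasing in $n$.

A function $a:X\to\mathbb R$ is *additive* if $a(x+y)=a(x)+a(y)$. In this notation the known result reads as follows.

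**THEOREM 1.1** [de la Peña (1999), Theorem 3.1 and Corollary 3.1]. *If $a$ is additive, then $K_n(e^a)=1$ for all $n$.*

Our first result is a converse.

**THEOREM 1.2.** *Let $\Phi:X\to[0,\infty)$ be not identically zero. Exactly one of the following holds.*

(a) *$K_n(\Phi)\ge n$ for every $n$.*

(b) *There are additive functions $a_1,\dots,a_N$ and constants $0<c_1\le c_2<\infty$ such that*

$$c_1\sum_{j=1}^Ne^{a_j(x)}\le\Phi(x)\le c_2\sum_{j=1}^Ne^{a_j(x)},\qquad x\in X.\tag{1.2}$$

*In case* (b), *$K_n(\Phi)\le Nc_2/c_1$ for all $n$, and the representation can be chosen with $N\le K_2(\Phi)$. If $X$ is a Banach space and $\Phi$ is Borel, the $a_j$ are continuous and linear.*

Thus the inequality $K_n<n$ for a single $n$ implies that the whole sequence $K_n$ is bounded. Part (iii) of the next theorem shows that the threshold $n$ cannot be raised.

**THEOREM 1.3.** *Let $n\ge2$.*

(i) *$K_n(\Phi)=1$ if and only if $\Phi=ce^a$ with $c>0$ and $a$ additive.*

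(ii) *If $X$ is a normed space, $K_n(e^{\|\cdot\|})$ equals the number, possibly infinite, of extreme points of the unit ball of $X^*$.*

(iii) *If $X\ne\{0\}$ is a Hilbert space and $\alpha\ge0$, then $K_n(\alpha+\|\cdot\|^2)=n$.*

**REMARK 1.1.** Corollary 3.2 of de la Peña (1999) bounds $Ege^{t|S|}$ by $2(Eg^2e^{2t|T|})^{1/2}$. By (ii), the best factor is $\sqrt2$ on the line, $\sqrt{2d}$ in $\ell_\infty^d$ and $2^{d/2}$ in $\ell_1^d$. In the Euclidean plane no finite factor works, even for two summands.

Decoupling inequalities often carry a constant inside the function. We therefore consider, for real variables and $C\ge1$,

$$\Big(E\sqrt{g\,F(|S|/C)}\Big)^2\le K\,E\,g\,F(|T|).\tag{1.3}$$

**THEOREM 1.4.** *Let $F:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded, with $\log F(e^u)$ convex for large $u$. Put*

$$\beta=\liminf_{x\to\infty}\frac{\log F(x)}{\log x\,\log\log x}\in[0,\infty],$$

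*and read $e^{1/0}=\infty$ and $e^{1/\infty}=1$.*

(i) *If $C>e^{1/\beta}$, there is a finite $K=K(F,C)$ such that* (1.3) *holds for all $n$, all real adapted sequences and all $\mathscr G$-measurable $g\ge0$.*

(ii) *If $1\le C<e^{1/\beta}$, there is no such $K$, even for finitely valued, conditionally symmetric martingale differences.*

For instance, no dilation works for $F(x)=1+x^p$, $p>0$. Every $C>1$ works for $F(x)=\exp(x^\alpha)$, $\alpha>0$, while by Theorem 1.2 the value $C=1$ works only for $\alpha=1$. We do not settle the endpoint $C=e^{1/\beta}$ when $0<\beta<\infty$.

**REMARK 1.2.** Part (i) gives inequalities for ratios that need no moment generating function. Let $Y>0$ be $\mathscr G$-measurable and let $B\in\mathscr G$ be a subset of $\{|S|/Y\ge C\}$ of positive probability. Taking $g=1_B/F(Y)$ gives

$$P(B)\le K\,E\big[F(|T|)/F(Y)\ \big|\ B\big].$$

## 2. Decoupling facts and three examples

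Throughout, $D=E(\Phi(T)\mid\mathscr G)$ and $0/0=0$. Since $Eg\Phi(T)=EgD$, the Cauchy–Schwarz inequality gives (1.1), for a given sequence, with

$$K=E\big[\Phi(S)/D\big].\tag{2.1}$$

For finitely valued sequences, $D>0$ a.s. on $\{\Phi(S)>0\}$. The weight $g=\Phi(S)/D^2$, truncated if necessary, shows that (2.1) is the best constant. Hence $K_n(\Phi)$ is the supremum of (2.1), and $K_1(\Phi)=1$ for $\Phi\not\equiv0$. The same reasoning applies to (1.3), with $F(|S|/C)$ in the numerator.

For $\Phi=e^a$, the ratio in (2.1) is $\prod_i e^{a(d_i)}/E_{i-1}e^{a(d_i)}$, which has mean one. This is de la Peña's proof of Theorem 1.1.

Multiplying $d_i$ by an $\mathscr F_{i-1}$-measurable indicator multiplies $e_i$ by the same indicator. We call this *predictable truncation*. We will also use the theorem of Hitczenko (1994): there is a universal constant $C_0\ge1$ such that, for real adapted sequences,

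$$\|S\|_p\le C_0\|T\|_p,\qquad 1\le p<\infty.\tag{2.2}$$

All three examples below use the natural filtration.

**EXAMPLE 2.1.** Take distinct $x_1,\dots,x_N\in X$, arbitrary $z_1,\dots,z_N\in X$ and $p_1,\dots,p_N>0$. Let $d_1=x_j$ with probability proportional to $p_j$, and in that case let $d_2=z_j-x_j$. Then (2.1) gives

$$K_2(\Phi)\ge\sum_{j=1}^N\frac{p_j\Phi(z_j)}{\sum_ip_i\Phi(z_j+x_i-x_j)}.\tag{2.3}$$

**EXAMPLE 2.2.** Take $h\neq0$, $w_1,\dots,w_m>0$ and $z_0,\dots,z_m\in X$. For $j\le m$, as long as all earlier terms vanish, let $d_j=h$ with probability $w_j/(1+w_j)$ and $d_j=0$ otherwise. After a nonzero term, the remaining terms up to time $m$ vanish. Finally, let $d_{m+1}=z_j$ if $d_j=h$, and $d_{m+1}=z_0$ if there is no such $j\le m$.

Write $w_I=\prod_{i\in I}w_i$ and $[j]=\{1,\dots,j\}$. Then (2.1) equals $t_0+t_1+\dots+t_m$, where

$$t_0=\frac{\Phi(z_0)}{\sum_{I\subset[m]}w_I\Phi(z_0+|I|h)},\qquad t_j=\frac{w_j\Phi(z_j+h)}{\sum_{I\subset[j]}w_I\Phi(z_j+|I|h)}.\tag{2.4}$$

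This is a lower bound for $K_{m+1}$. If all the $z_j$ are equal, their common value can be added to $d_1$ instead, and we get a lower bound for $K_m$.

**EXAMPLE 2.3.** Take real $h_j>0$ and $0<q_j<1$. As long as all earlier terms vanish, let $d_j=\pm h_j$ with probability $q_j/2$ each, and $d_j=0$ otherwise. After a nonzero term all terms vanish. This sequence is conditionally symmetric.

Let $\Phi=F(|\cdot|)$ with $F$ nondecreasing. Considering the last nonzero $e_i$, we see that

$$D\le F(0)+\sum_{i\le j}q_iF(h_1+\dots+h_i)\quad\text{on }\{d_j\ne0\}.\tag{2.5}$$

For example, take $F(x)=x^p$, $h_j=t^j$, $q_j=t^{-jp/2}$ and $g=1(S\ne0)$. As $t\to\infty$, we have $E\sqrt{g|S|^p}\to n$ and $Eg|T|^p\le n+o(1)$. So for powers, $K\ge n$ is forced already by martingales and indicator weights.

## 3. Proofs of Theorems 1.2 and 1.3

We first use Example 2.2 to control the increments of $\log\Phi$ by a sublinear function. Example 2.1 then shows that this function is a finite maximum of additive functions, and that it differs from $\log\Phi$ by a bounded amount.

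**LEMMA 3.1.** *Suppose that $\Phi\not\equiv0$ and $K_n(\Phi)<n$ for some $n$. Then $\Phi>0$, and*

$$\omega(h):=\sup_x\log\frac{\Phi(x+h)}{\Phi(x)}<\infty\ \text{ for all }h,\qquad \Delta:=\sup_h\,[2\omega(h)-\omega(2h)]<\infty.\tag{3.1}$$

PROOF. Necessarily $n\ge2$. Suppose that for some $h$ no finite $B$ satisfies $\Phi(\cdot+h)\le B\Phi$. Fix $0<\varepsilon<1$ and use (2.4) with $m=n-1$.

Choose $z_0$ with $\Phi(z_0)>0$ and start with all $w_i=0$, so that $t_0=1$. For $j=m,m-1,\dots,1$ in turn, do the following.

- Raise $w_j$ to a positive value so small that $t_0,t_{j+1},\dots,t_m$ remain above $1-\varepsilon$. This is possible by continuity.
- At this stage $t_j=w_j\Phi(z_j+h)/(\Phi(z_j)+w_j\Phi(z_j+h))$. Choose $z_j$ so that $t_j>1-\varepsilon$.

At the end we have $K_n\ge n(1-\varepsilon)$, which is false for small $\varepsilon$. So a finite $B$ exists for every $h$. Taking $h=z_0-x$ shows that $\Phi(x)>0$ for all $x$. Hence $\omega$ is finite, and it is clearly subadditive.

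Now suppose that $\Delta=\infty$, and fix $t>1$ and $0<\delta<1$. Choose $h$ such that $e^{\omega(2h)}\le\delta B^2$, where $B=e^{\omega(h)}$. Choose $z$ with $\Phi(z+h)\ge(1-\delta)B\Phi(z)$. By subadditivity, $\Phi(z+kh)\le\delta B^k\Phi(z)$ for all $k\ge2$. In (2.4) take $m=n$, all $z_j=z$ and $w_j=t^j/B$. Then

$$K_n\ge\sum_{j=1}^n\frac{(1-\delta)t^j}{1+t+\dots+t^j+\delta\prod_{i\le j}(1+t^i)}.$$

Letting $\delta\to0$ and then $t\to\infty$ gives $K_n\ge n$, a contradiction. □

In the next three lemmas we assume only that $\Phi>0$ and that (3.1) holds. Put

$$H(h)=\lim_{k\to\infty}\omega(kh)/k=\inf_{k\ge1}\omega(kh)/k.$$

The doubling argument of Hyers (1941) gives $\omega(2^jh)\ge2^j\omega(h)-(2^j-1)\Delta$. Therefore

$$H\le\omega\le H+\Delta.\tag{3.2}$$

The function $H$ is subadditive, and $H(rh)=rH(h)$ for rational $r\ge0$.

Let $\mathscr P$ be the set of additive functions $a\le H$. Since $-H(-x)\le a(x)\le H(x)$, it is a compact convex subset of $\mathbb R^X$. The Hahn–Banach theorem over the rationals gives $H(x)=\max_{a\in\mathscr P}a(x)$. By the Krein–Milman theorem, the maximum is attained at an extreme point.

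**LEMMA 3.2.** *Let $a$ be an extreme point of $\mathscr P$, let $X_0\subset X$ be finite and put $L=e^{\Delta+2}$. There is $z\in X$ such that $\Phi(z+y)\le Le^{a(y)}\Phi(z)$ for all $y\in X_0$.*

PROOF. An extreme point of a compact convex set has a base of relative neighborhoods cut out by open half-spaces [Choquet's lemma; see Choquet (1969)]. A continuous linear functional on $\mathbb R^X$ is a finite real combination of evaluations. Approximating its coefficients by rationals, we approximate it uniformly on $\mathscr P$ by a single evaluation. So there are $u\in X$ and $c<a(u)\le H(u)$ such that every $b\in\mathscr P$ with $b(u)>c$ satisfies $b\le a+1$ on $X_0$.

Let $h=ku$ with $k$ a positive integer, and let $y\in X_0$. If $b(u)>c$, then $b(h+y)\le H(h)+a(y)+1$. For the other $b\in\mathscr P$ we have $b(h+y)\le kc+H(y)$. Hence, for large $k$,

$$H(h+y)\le H(h)+a(y)+1,\qquad y\in X_0.$$

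By (3.2) there is $x$ with $\Phi(x+h)\ge e^{H(h)-1}\Phi(x)$, and also $\Phi(x+h+y)\le e^{H(h+y)+\Delta}\Phi(x)$. Take $z=x+h$. □

**LEMMA 3.3.** *If $\mathscr P$ has $N$ distinct extreme points, then $K_2(\Phi)\ge N$.*

PROOF. We may assume that $N\ge2$. Call the points $a_1,\dots,a_N$. A rational vector space is not a finite union of proper subspaces, so for some $v$ the numbers $\alpha_j=a_j(v)$ are distinct. Fix $t>0$. After relabeling, and multiplying $v$ by an integer, we have $\alpha_{j+1}-\alpha_j\ge2t$.

Let $x_i=iv$, and choose $p_i>0$ with $\log(p_i/p_{i+1})=(\alpha_i+\alpha_{i+1})/2$. The sequence $i\mapsto\log p_i+i\alpha_j$ increases by at least $t$ at each step up to $i=j$, and decreases by at least $t$ at each later step. Thus $p_ie^{(i-j)\alpha_j}\le e^{-t}p_j$ for $i\ne j$.

Take $z_j$ from Lemma 3.2, applied to $a_j$ and the points $x_i-x_j$. Then (2.3) gives $K_2\ge N/(1+NLe^{-t})$. Let $t\to\infty$. □

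**LEMMA 3.4.** *If $K_2(\Phi)<\infty$ and $a$ is an extreme point of $\mathscr P$, then $\Psi=\Phi e^{-a}$ has a positive infimum.*

PROOF. With $p_i=e^{-a(x_i)}$, (2.3) becomes

$$K_2(\Phi)\ge\sum_{j=1}^N\frac{\Psi(z_j)}{\sum_i\Psi(z_j+x_i-x_j)}.\tag{3.3}$$

Suppose that $\inf\Psi=0$, and fix $N$. We choose $x_1,z_1,x_2,z_2,\dots$ in this order. Since $\Psi(x+y)\le e^{\omega(y)-a(y)}\Psi(x)$, we can take $x_j$ different from its predecessors and with $\Psi(x_j)$ so small that

$$\Psi(z_l+x_j-x_l)\le\Psi(z_l)/N,\qquad l<j.$$

Lemma 3.2 then provides $z_j$ with $\Psi(z_j+x_i-x_j)\le L\Psi(z_j)$ for $i\le j$. By (3.3), $K_2\ge\sum_{j\le N}(jL+1)^{-1}$. This is unbounded in $N$, a contradiction. □

PROOF OF THEOREM 1.2. If (1.2) holds, then

$$\frac{\Phi(S)}D\le\frac{c_2}{c_1}\sum_{j=1}^N\frac{e^{a_j(S)}}{E(e^{a_j(T)}\mid\mathscr G)}.\tag{3.4}$$

Each term of the sum has mean one. So $K_n\le Nc_2/c_1$, and (a) fails.

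Conversely, suppose that $K_n<n$ for some $n$. Then $K_2<\infty$. By Lemmas 3.1 and 3.3, $\mathscr P$ has finitely many extreme points $a_1,\dots,a_N$, with $N\le K_2$, and $H=\max_ja_j$. Lemma 3.4 gives $\Phi\ge ce^H$ for some $c>0$, while (3.2) gives $\Phi\le\Phi(0)e^{\Delta}e^H$. This proves (1.2).

Finally, let $\Phi$ be Borel on a Banach space. Some set $B=\{\Phi\le k\}$ is nonmeager, so $B+B$ contains a ball by Piccard's theorem. Each $a_j$ is bounded above on $B+B$, and is therefore continuous and linear. □

PROOF OF THEOREM 1.3. (i) Sufficiency is Theorem 1.1. If $K_n=1$, Theorem 1.2 gives an additive $a$ for which $\Psi=\Phi e^{-a}$ is positive and bounded. Suppose that $\Psi(x_1)>\Psi(x_2)$, and use (3.3) with $N=2$ and $z_1=x_1$. The first term exceeds $1/2$. The second is at least $\Psi(z_2)/(\Psi(z_2)+\sup\Psi)$, which can be made arbitrarily close to $1/2$. So $K_2>1$, a contradiction. Hence $\Psi$ is constant.

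(ii) Here $\omega=H=\|\cdot\|$, $\Delta=0$ and $\mathscr P$ is the dual ball. Lemma 3.3 gives the lower bound. If the extreme points are $a_1,\dots,a_N$, then $\Phi=\max_je^{a_j}$, and (3.4) holds without the factor $c_2/c_1$.

(iii) For $x\ne0$, the sequence $\Phi(kx)$ is unbounded and grows subexponentially. This excludes (1.2), so $K_n\ge n$. For the upper bound, work in $\mathbb R\oplus X$ and put

$$u_i=(0,\ d_i-E_{i-1}d_i)\quad(i<n),\qquad u_n=\Big(\sqrt\alpha,\ d_n+\sum_{i<n}E_{i-1}d_i\Big).$$

Let $s_i=E_{i-1}\|u_i\|^2$. Then $\Phi(S)=\|\sum u_i\|^2$ and $D=\sum s_i$. By the Cauchy–Schwarz inequality, $\Phi(S)/D\le\sum\|u_i\|^2/s_i$, whose mean is at most $n$. □

## 4. A decoupling inequality for tails

Moment comparison through (2.2) loses a fixed dilation. To reach the exact value $e^{1/\beta}$ we need a comparison that loses arbitrarily little in both level and exponent.

**PROPOSITION 4.1.** *Let $\xi_1,\dots,\xi_n$ be real martingale differences with $\sum E_{i-1}\xi_i^2\le1$ a.s., and let $\{\eta_i\}$ be their decoupled version. Put $M=\sum\xi_i$ and $\tilde M=\sum\eta_i$. For $0<\varepsilon,\theta<1$, the variable $\pi=P(\tilde M\ge M-\varepsilon\mid\mathscr G)$ satisfies*

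$$E\big[\pi^{-\theta}\,1(M\le1)\big]\le c(\varepsilon,\theta)<\infty,$$

*where the constant depends only on $\varepsilon$ and $\theta$.*

The small increments will be handled by the following lower bound, which uses Cramér's classical change of measure.

**LEMMA 4.1.** *Let $0<b\le1$, and let $Y$ be a finite sum of independent variables with values in $[-b,b]$. Assume that $\operatorname{Var}Y\le1$ and $EY\ge-1/b$, and put $\Lambda(\lambda)=\log Ee^{\lambda Y}$. If $s\le\min(1,\operatorname{ess\,sup}Y)$, then for some integer $k\ge0$,*

$$P(Y\ge s-100b)\ge c_b\,e^{\Lambda(k)-ks},\qquad c_b=\tfrac b3e^{-1-1/b}.$$

PROOF. If $EY\ge s-50b$, let $\lambda=0$. Otherwise choose $\lambda>0$ with $\Lambda'(\lambda)=s-50b$. Put $dQ=e^{\lambda Y-\Lambda(\lambda)}dP$.

Under every such measure the summands are independent and lie within $2b$ of their means. Hence $|\Lambda'''|\le2b\Lambda''$, and

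$$\sigma^2:=\Lambda''(\lambda)\le1+2b\big(\Lambda'(\lambda)-\Lambda'(0)\big)\le5.$$

We claim that $Q(|Y-\Lambda'(\lambda)|\le50b)\ge b/3$. If $\sigma\le25b$, Chebyshev's inequality gives the lower bound $3/4$. Otherwise we use the Berry–Esseen theorem, by which the distribution function of $Y$ differs from the corresponding normal one by at most $2b/\sigma$. This gives the lower bound $(100e^{-2}/\sqrt{2\pi}-4)b/\sigma\ge b/3$.

If $\lambda=0$, the claim proves the lemma with $k=0$. If $\lambda>0$, it gives $P(s-100b\le Y\le s)\ge(b/3)e^{\Lambda(\lambda)-\lambda s}$. Take $k=\lfloor\lambda\rfloor$ and note that $\Lambda'-s\ge-1-1/b$ on $[0,\infty)$. □

PROOF OF PROPOSITION 4.1. By a *pattern* we mean a list $z=(z_1,\dots,z_m)$ of positive numbers, possibly empty. Given a pattern, put $\tau_0=0$ and $\tau_r=\min\{i>\tau_{r-1}:\xi_i\ge z_r\}$, with $\min\varnothing=\infty$. Let $O_z=\{\tau_m\le n\}$. On $O_z$ define the blocks $I_r=(\tau_{r-1},\tau_r]$, and put

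$$\mu_r=\sum_{i\in I_r}P(\xi_i\ge z_r\mid\mathscr F_{i-1}),\qquad\Pi_z=\prod_{r=1}^m\min(1,\mu_r).$$

Let $Q$ have density $\prod f_i$ with respect to $P$, where $f_i$ is $\mathscr F_i$-measurable, $E_{i-1}f_i=1$ and $0<f_i\le\kappa$. The partial sums defining $\mu_r$ are predictable. A union bound over the indices at which these partial sums are at most $t$ gives

$$Q(\tau_r\le n,\ \mu_r\le t\mid\mathscr F_{\tau_{r-1}})\le\kappa t.$$

Integrating this bound and conditioning successively, we obtain

$$E_Q\big[\Pi_z^{-\theta}1_{O_z}\big]\le\Big(\frac\kappa{1-\theta}\Big)^m.\tag{4.1}$$

Put $\delta=\varepsilon/101$, and fix $m_0$ with $\delta\sum_{j\le m_0}1/j\ge2$. Let $x_1\ge x_2\ge\cdots$ be the positive parts of the $\xi_i$ in decreasing order, followed by zeros. We cover $\{M\le1\}$ by finitely many events, whose number depends only on $\varepsilon$, and bound the integral of $\pi^{-\theta}$ over each.

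*Case 1: $x_1\ge2$, or $x_j>\delta/j$ for all $j\le m_0$.* Then $O_z$ occurs for $z=(2)$ or for a permutation $z$ of $(\delta/j)_{j\le m_0}$. In both cases $\sum z_r\ge2$.

Work conditionally on $\mathscr G$, and let $W=\prod_r\#\{i\in I_r:\eta_i\ge z_r\}$. Expand $W$ as a sum over choices of one index from each block. For each choice, the sum of the remaining $\eta_i$ is independent of the chosen ones. By Cantelli's inequality it is at least $-1$ with probability at least $1/2$. Hence

$$E\big(W1(\tilde M\ge1)\mid\mathscr G\big)\ge\tfrac12\prod\mu_r,\qquad E(W^2\mid\mathscr G)\le\prod\mu_r(1+\mu_r).$$

By the Cauchy–Schwarz inequality, $\pi\ge P(\tilde M\ge1\mid\mathscr G)\ge2^{-m-2}\Pi_z$. Now apply (4.1) with $Q=P$.

*Case 2: all other paths.* Let $m\in\{0,\dots,m_0-1\}$ be the least integer with $x_{m+1}\le\delta/(m+1)$, and put $b=\delta/(m+1)$. Exactly $m$ of the $\xi_i$ exceed $b$, and they are less than 2. Round them down to multiples of $b$ and list them in order of time. This gives a pattern $z$ for which $O_z$ occurs. There are finitely many possible pairs $(m,z)$, and we fix one.

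Let $\zeta(x)=\max(-b,\min(x,b))$, $Y=\sum\zeta(\xi_i)$ and $\tilde Y=\sum\zeta(\eta_i)$. Then $M\le Y+\sum z_r$. So the number

$$s=M-\sum z_r-(2m+1)b$$

satisfies $s\le1$ and $s\le Y-(2m+1)b$. Given $\mathscr G$, consider the events

$$A_1=\{\eta_i\ge-b\text{ for all }i\},\quad A_2=\Big\{\max_{i\in I_r}\eta_i\ge z_r\text{ for all }r\Big\},\quad A_3=\{\tilde Y\ge s-100b\}.$$

On their intersection,

$$\tilde M\ge\tilde Y+\sum(z_r-b)\ge M-(3m+101)b\ge M-\varepsilon.$$

All three events are increasing in $\{\eta_i\}$. Increasing events of independent variables are positively correlated [Harris (1960)], so $\pi\ge\prod_{j=1}^3P(A_j\mid\mathscr G)$.

Cantelli's inequality gives $P(A_1\mid\mathscr G)\ge\prod_i(1+E_{i-1}\xi_i^2/b^2)^{-1}\ge e^{-1/b^2}$. Also, $P(A_2\mid\mathscr G)\ge\prod_r(1-e^{-\mu_r})\ge2^{-m}\Pi_z$.

Conditionally, $\tilde Y$ has variance at most 1 and mean at least $-1/b$. Its essential supremum is at least $Y$, since each $\xi_i$ lies a.s. in the support of its conditional law. Lemma 4.1 therefore gives

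$$\frac1{P(A_3\mid\mathscr G)}\le\frac1{c_b}\sum_{k=0}^\infty e^{-(2m+1)bk}Z_k,\qquad Z_k=\prod_{i=1}^n\frac{e^{k\zeta(\xi_i)}}{E_{i-1}e^{k\zeta(\xi_i)}}.$$

It follows that, on the event under consideration,

$$\pi^{-\theta}\le c'\,\Pi_z^{-\theta}1_{O_z}\sum_{k=0}^\infty e^{-(2m+1)bk}Z_k,$$

where $c'$ depends only on $m$ and $b$. Every factor of $Z_k$ is at most $e^{2bk}$. By (4.1) with $dQ=Z_k\,dP$, the right-hand side has mean at most $c'(1-\theta)^{-m}\sum_ke^{-bk}<\infty$. □

## 5. Proof of Theorem 1.4

Replacing $F$ by $F(x_0\max(x,1))/F(x_0)$ amounts to rescaling the variables and changing $F$ by a bounded factor. It does not change $\beta$. Taking $x_0$ large, we may thus assume that $F=1$ on $[0,1]$ and that $\log F(e^u)$ is convex on $\mathbb R$. Let $p(x)$ be the right derivative of this convex function at $u=\log x$. We may also assume that $p(1)>0$, and that $p(1)\ge2$ if $\beta>0$. Convexity gives

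$$F(t)\ge F(x)(t/x)^{p(x)},\qquad t\ge0,\ x\ge1.\tag{5.1}$$

Since $\log F(x)=\int_1^xp(t)\,dt/t\le p(x)\log x$, we also have

$$\beta=\liminf_{x\to\infty}p(x)/\log\log x.\tag{5.2}$$

Put $D=E(F(|T|)\mid\mathscr G)\ge1$ and $R=F(|S|/C)/D$. By Section 2, we must decide whether $ER$ is bounded.

PROOF OF (ii). Choose $\beta_1>\beta$ with $\beta_1\log C<1$. By (5.2), there are arbitrarily large $u$ with $p(e^u)\le r:=\beta_1\log u$. In Example 2.3 take

$$h_j=(r+1)^j,\qquad n=\lfloor u/\log(r+1)\rfloor-1,\qquad q_j=q=1/(2n).$$

For large $u$ we have $h_1+\dots+h_i\le(1+1/r)h_i\le e^u$, and therefore $F(h_1+\dots+h_i)\le eF(h_i)$. By (5.1), $F(h_i)\ge2F(h_{i-1})$, where $h_0=1$. In particular, $qF(h_j)\ge1$ for $j\ge n/2$.

For such $j$, (2.5) gives $D\le1+2eqF(h_j)\le7qF(h_j)$ on $\{d_j\ne0\}$. This event has probability at least $q/2$. Moreover, $F(h_j/C)\ge C^{-r}F(h_j)$ by (5.1). Hence

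$$ER\ge\frac n{28}C^{-r}=\frac n{28}\,u^{-\beta_1\log C}.$$

This tends to infinity, because $n\sim u/\log\log u$. □

PROOF OF (i). Here $\beta>0$, so $F(t)\ge t^2$. On $\{D=\infty\}$ we have $R=0$, and on $\{D<\infty\}$ all the $E_{i-1}d_i^2$ are finite. By predictable truncation and Fatou's lemma, we may assume that the $d_i$ are square integrable.

Put $\xi_i=d_i-E_{i-1}d_i$, $\eta_i=e_i-E_{i-1}d_i$, $A=\sum E_{i-1}d_i$ and $V=\sum E_{i-1}\xi_i^2$. Then $S=A+M$ and $T=A+\tilde M$. For $x\ge1$, (5.1) gives

$$E(|T|^{p(x)}\mid\mathscr G)\le x^{p(x)}\frac D{F(x)},\qquad\text{and so}\quad A^2+V\le x^2\ \text{ on }\{D\le F(x)\}.\tag{5.3}$$

Choose $1<\gamma\le2^{1/3}$ such that $a:=C/\gamma^3>e^{1/\beta}$. Choose a positive integer $J$ such that

$$(\gamma-1)a^J\ge4C_0+4.\tag{5.4}$$

For $k\ge0$ put

$$x_k=\gamma^k,\quad B_k=\{\gamma^2x_k<|S|\le\gamma^3x_k\},\quad\rho_k=\frac{F(x_k/a)}{F(x_k)},\quad U_k=\frac D{F(x_k)}.$$

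By (5.1) and (5.2), there is $s>1$ such that $\rho_k\le a^{-p(x_k/a)}\le k^{-s}$ for large $k$. By convexity,

$$F(x_k/a^j)\ge\rho_k^jF(x_k),\qquad j\ge1.\tag{5.5}$$

Outside $\bigcup B_k$ we have $R\le1$, and on $B_k$ we have $R\le\rho_k/U_k$. So $\{R>1\}$ is covered by the events

$$B_k'=B_k\cap\{\rho_k^{2J}\le U_k\le1\},$$

$$B_k''=B_k\cap\{U_k<\rho_k^{2J},\ \max|\xi_i|\le\gamma x_k\},$$

$$B_k'''=B_k\cap\{U_k<\rho_k^{2J},\ \max|\xi_i|>\gamma x_k\}.$$

We bound the contributions of these three families in turn.

*Step 1: the events $B_k'$.* On $B_k'$, (5.3) gives $V\le x_k^2$ and $|M|\le3x_k$. Markov's inequality gives $P(|T|\ge x_k\mid\mathscr G)\le U_k$.

Apply Proposition 4.1, with $\varepsilon=(\gamma^2-1)/3$, to the two sequences $\pm\xi_i/(3x_k)$, truncated predictably so that their total conditional variance is at most 1. The truncation changes nothing on $B'_k$. There, for the sign that agrees with $S$, we have $\pi\le P(|T|\ge x_k\mid\mathscr G)$. Hence $E[U_k^{-\theta}1_{B_k'}]\le2c(\varepsilon,\theta)$, and

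$$E[R1_{B_k'}]\le2c(\varepsilon,\theta)\,\rho_k^{1-2J(1-\theta)}.$$

This is summable in $k$ if $\theta$ is fixed close enough to 1.

*Step 2: the events $B_k''$.* We use the two-excursion argument of Hoffmann-Jørgensen (1974), together with stopping by conditional $L^p$ norms as in Hitczenko (1994).

Put $y=x_k/a^J$. On $B_k''$, (5.5) gives $1\le D<F(y)$. So we may assume that $y>1$, and then $|A|\le y$ on $B_k''$. Put $p=p(y)$, fix $0<u\le\rho_k^{2J}$ and let $v=u\rho_k^{-J}$. On $\{U_k\le u\}$, (5.3) and (5.5) give

$$E(|\tilde M|^p\mid\mathscr G)\le2^pE(|T|^p\mid\mathscr G)\le(2y)^pv.$$

The variables $E(|\eta_1+\dots+\eta_i|^p\mid\mathscr G)$ are $\mathscr F_{i-1}$-measurable and nondecreasing in $i$. After a predictable truncation that changes nothing on $\{U_k\le u\}$, they are bounded by $(2y)^pv$ everywhere. Let $M_i$ be the partial sums of the truncated sequence.

For a stopping time $\sigma$, apply (2.2) to $\xi_i1(\sigma<i)$. The inequalities of Jensen and Doob then give

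$$P\Big(\max_i|M_i-M_{\sigma\wedge i}|\ge2C_0y\Big)\le v\,P(\sigma<\infty).$$

Use this first with $\sigma=0$, and then with $\sigma=\tau:=\min\{i:|M_i|\ge2C_0y\}$. On $B_k''\cap\{U_k\le u\}$, (5.4) gives

$$|M_n|>\gamma^2x_k-y\ge\gamma x_k+4C_0y,\qquad |M_\tau|\le\gamma x_k+2C_0y.$$

Therefore $P(B_k'',\,U_k\le u)\le v^2=u^2\rho_k^{-2J}$. It follows that

$$E[R1_{B_k''}]\le\rho_k\int_0^\infty P(B_k'',\,U_k\le u)\,\frac{du}{u^2}\le2\rho_k,$$

which is summable.

*Step 3: the event $B'''=\bigcup_kB_k'''$.* For $l\ge0$ define $r_l\ge1$ by $F(r_l)=2^l$. By (5.1), $r_{l+1}\le\sqrt2\,r_l$. Put

$$G_l=\{2^l\le D<2^{l+1}\},\qquad f_l(x)=F(|x|/\gamma)\,1(|x|>\gamma a^{2J}r_l).$$

On $B_k'''\cap G_l$, (5.5) gives $F(r_l)\le D<F(x_k/a^{2J})$. So some $i$ satisfies $t:=|\xi_i|/\gamma>x_k>a^{2J}r_l$. By (5.1), $F(|S|/C)\le F(t/a)\le a^{-p(r_l)}F(t)$. Thus

$$R\le2^{-l}a^{-p(r_l)}\sum_if_l(\xi_i)\quad\text{on }B'''\cap G_l.\tag{5.6}$$

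Next we bound $\Gamma_l=\sum_iE_{i-1}f_l(\xi_i)$ on $G_l$, where $A^2+V\le2r_l^2$ by (5.3). Given $\mathscr G$, the event

$$\Omega_i=\{|T-\eta_i|\le4r_l,\ f_l(\eta_j)=0\text{ for all }j\ne i\}$$

is independent of $\eta_i$. By Chebyshev's inequality and (5.4), its conditional probability is at least $1-\frac18-\frac18$.

The events $\Omega_i\cap\{f_l(\eta_i)>0\}$ are disjoint. On the $i$th of them, (5.4) gives $|T|\ge|\eta_i|-4r_l\ge|\eta_i|/\gamma$. Hence $D\ge\frac34\Gamma_l$, and so $\Gamma_l\le3\cdot2^l$ on $G_l$.

The partial sums of $\Gamma_l$ are predictable, so $E[1_{G_l}\sum_if_l(\xi_i)]\le3\cdot2^l$. We also have $\int_{r_{l-1}}^{r_l}p(x)\,dx/x=\log2$. Together with (5.6), these facts give

$$E[R1_{B'''}]\le3\sum_{l\ge0}a^{-p(r_l)}\le3+\frac3{\log2}\int_1^\infty p(x)a^{-p(x)}\frac{dx}x.$$

Since $\beta\log a>1$, (5.2) shows that $p(x)a^{-p(x)}\le(\log x)^{-s'}$ for some $s'>1$ and all large $x$. So the integral is finite.

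The bounds in all three steps depend only on $F$ and $C$, which completes the proof. □
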